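# The Price of the Modulus in Toda's Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

When Toda's reduction is run modulo a prime $q$ using Fermat's little theorem, every repetition contains $q-1$ copies of the formula. We ask whether a different way of combining copies can avoid this price.

An elimination step needs a *negation gadget*: a random formula whose count is non-zero modulo $q$ when a given formula is unsatisfiable, and is usually zero otherwise. Let $p$ be the smallest prime factor of $q$, and let the gadget contain $K=a(p-1)+b$ copies, where $0\le b<p-1$. For fixed $q$ and $K$, we prove that the optimal failure probability of a gadget drawn without seeing the formula tends to exactly $p^{-a}(1-b/p)$ as the number $n$ of variables grows. In particular, the $1/3$-error probabilistic degree of OR over $\mathbb F_p$ is exactly $\lceil p/2\rceil$ on sufficiently many inputs.

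This theorem needs $n$ to be very large compared with $K$. For a fixed prime modulus and gadgets built from $2^{o(n)}$ sieves, we obtain the same exponent asymptotically, with no restriction on $K$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the bound for fixed $K$ also holds for efficiently computable gadgets that inspect the formula. Finally, once $2^n\ge 2q$, the best sieve that only removes solutions fails with probability $(1+o(1))/\sqrt{2q}$ as $q$ grows.

## 1 Introduction

Toda's reduction [Tod91] removes the quantifiers of a QBF one block at a time, and leaves a formula whose number of solutions determines the answer. Fried and Yaron [FY25] turned it into a solver and analyzed the size of its output. That size is governed by the number of copies of the current formula that each step makes.

The reduction works for every modulus [TO92, Tar93], and [FY25] compares the moduli. A repetition modulo a prime $q$ can hope to succeed with probability about $1-1/q$, but it is raised to the power $q-1$. A step therefore costs a number of copies proportional to $(q-1)/\ln q$, which is smallest at $q=2$.

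This compares instances of one construction. It does not explain why copies should be combined by Fermat's theorem at all, and there is a reason to suspect waste. Fermat's theorem normalizes an arbitrary element of $\mathbb F_q$, whereas a formula takes only the values $0$ and $1$. On Boolean inputs, a non-zero polynomial of degree $K$ can be non-zero with probability as small as $2^{-K}$, in every characteristic. If a step could exploit this, all moduli would cost the same.

We therefore ask: *what is the best that can be done with $K$ copies modulo $q$, however they are combined?* Our answer, for formulas with sufficiently many variables, is that Fermat's theorem gives the exact optimum.

### 1.1 Contributions

1. For every fixed modulus and number of copies, we determine the limit of the optimal failure probability (Section 4).
2. For prime moduli and gadgets built from sieves, we prove a quantitative bound that allows the number of copies to grow (Section 5).
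3. We extend the first result to efficiently computable gadgets that see the formula, assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. A special case closes the range between $1/2$ and $2/3$ that [FY25] lists as open for parity sieves (Section 6).
4. We determine, asymptotically in $q$, the optimal failure probability of sieves that only remove solutions (Section 7).

### 1.2 Organization

Section 2 summarizes the results and Section 3 fixes the model. Sections 4–7 prove the results in the order above, and Section 8 concludes. The algebraic lemma behind the first result is proved in Appendix A.

## 2 Summary of Results

For a prime $p$ and $K=a(p-1)+b$ with $0\le b<p-1$, put
$$\delta_p(K)=p^{-a}\,(1-b/p).$$
This is the relative distance of the Reed–Muller code of degree $K$ over $\mathbb F_p$. Our main result says that it also governs negation gadgets, although their inputs are only Boolean.

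**Theorem (Informal version of Proposition 4.1 and Theorem 4.2).** *Fix $q$ and $K$, and let $p$ be the smallest prime factor of $q$. As $n\to\infty$, the optimal failure probability of a negation gadget with $K$ copies, drawn without seeing the formula, tends to $\delta_p(K)$.*

For $q=2$ and $K=1$ this is the barrier at one half of [FY25]. A step that must be correct on $C$ inner functions with error $\epsilon$ then needs about $(p-1)\log_p(C/\epsilon)$ copies.

The threshold on $n$ comes from Ramsey's theorem, so this covers a small $C$ and a large inner block. When $C$ is exponential in $n$ we use a second argument. It applies to every construction assembled from sieved copies by sums and products.

**Theorem (Informal version of Corollary 5.3).** *Let $q=o(n)$ be prime. A step built from polynomially many sieves needs $(1-o(1))(q-1)\log_q(C/32\epsilon)$ copies, for every $C$.*

The table collects the bounds on the failure probability. In all rows $n$ is sufficiently large.

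| Setting | Earlier lower bound | This work |
|---|---|---|
| Any gadget, $q$ and $K$ fixed | $2^{-K}-o(1)$ | $\delta_p(K)-o(1)$, tight |
| $2^{o(n)}$ sieves, fixed prime $q$, any $K$ | about $2^{-K}$ | $\frac1{16}q^{-(1+o(1))K/(q-1)}$ |
| Efficient parity sieve that sees the formula, if $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ | $1/3$ | $1/2$, tight |
| One sieve that only removes solutions | about $2/q$ | $(1+o(1))/\sqrt{2q}$, tight |

## 3 Preliminaries

**Gadgets.** Let $U=\{0,1\}^n$. We identify a formula $F$ on $n$ variables with its solution set $S\subseteq U$, and with its truth table $(x_y)_{y\in U}$. Polynomials in these variables are multilinear, so they have the form $P(S)=\sum_{T\subseteq S}c_T$. Logarithms without a base are binary.

An inner step of the reduction replaces $\neg\exists y\,F(y)$ by the statement that some count is non-zero modulo $q$. We allow any way of doing this.

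**Definition 3.1.** A *gadget with $K$ copies* is a random Boolean formula, drawn without seeing $F$, that contains at most $K$ occurrences of $F$, each applied to $n$ of its variables. The rest of the formula is unrestricted. Write $P(S)$ for its number of solutions.

It is a *negation gadget modulo $q$* if $P(\emptyset)\not\equiv0\pmod q$ always. It *fails* on a non-empty $S$ if $P(S)\not\equiv 0\pmod q$. Its *failure probability* is the maximum, over non-empty $S$, of the probability that it fails on $S$.

For each assignment to the variables of the gadget, its value is a function of at most $K$ entries of the truth table. Summing over the assignments shows that $P$ is an integer polynomial of degree at most $K$. This is all that we use about general gadgets.

Following [FY25], a step uses one draw of the gadget for all the inner functions that the outer assignments induce. We say that a gadget *serves $C$ formulas with error $\epsilon$* if, for any $C$ non-empty sets, it fails on none of them with probability at least $1-\epsilon$.

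**Claim 3.2.** *Let $\mu$ be a distribution on non-empty sets, and suppose that every outcome of a gadget fails with probability at least $\beta$ on $S\sim\mu$. If the gadget serves $C$ formulas with error $\epsilon\le1/2$, then $\beta\le2\epsilon/C$.*

*Proof.* Drawing the $C$ sets independently from $\mu$ gives $e^{-\beta C}\ge(1-\beta)^C\ge1-\epsilon\ge e^{-2\epsilon}$. ∎

**The function $\delta_p$.** We use two standard facts.

- A non-zero multilinear polynomial of degree at most $d$ over a field is non-zero on at least a $2^{-d}$ fraction of the Boolean cube.
- A non-zero function of degree at most $d$ on an affine space over $\mathbb F_p$ is non-zero on at least a $\delta_p(d)$ fraction of that space [KLP68].

**Claim 3.3.** *Let $p\le p'$ be primes.*

1. *$\delta_p(K)$ is the minimum of $\prod_j(1-k_j/p)$ over integers $0\le k_j\le p-1$ with $\sum_jk_j\le K$. Hence $\delta_p$ is non-increasing and $\delta_p(k)\delta_p(k')\ge\delta_p(k+k')$.*
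2. *$\delta_p(K)\ge p^{-K/(p-1)}$.*
3. *$\delta_{p'}(K)\ge\delta_p(K)$.*

*Proof.* (1) If $0<k'\le k<p-1$, replacing $(k,k')$ by $(k+1,k'-1)$ decreases the product. Thus a minimizer uses the whole budget and has at most one entry other than $0$ and $p-1$.

(2) The concave function $\ln(1-b/p)$ agrees with $-b\ln p/(p-1)$ at $b=0$ and at $b=p-1$.

(3) By (1), it suffices to show that $1-k/p'\ge\delta_p(k)$ for $k<p'$. This is clear for $k<p$. Otherwise $k=a(p-1)+b$ with $a\ge1$, and $1/\delta_p(k)\ge p^a+bp^{a-1}\ge k+1$, whereas $1-k/p'\ge1/(k+1)$. ∎

**The hard distribution.** Given integers $M\ge2$ and $m\ge1$, choose $j$ uniformly from $\{0,\dots,m-1\}$. Let $R$ contain each element of $U$ independently with probability $M^{-j}$, and let $S$ be a uniform subset of $R$. We write $\mu_{M,m}$ for the distribution of $S$, with the outcome $\emptyset$ replaced by $U$. For the analysis, let $R^-$ keep each element of $R$ independently with probability $1/M$.

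**Lemma 3.4.** *If $\Phi:2^U\to[0,H]$ is non-decreasing, then $\mathbb E[\Phi(R)-\Phi(R^-)]\le H/m$. If $M^m\le2^n$, then $\Pr[S=\emptyset]\le e^{-M/2}$.*

*Proof.* The set $R^-$ at index $j$ is distributed as $R$ at index $j+1$, so the sum over $j$ telescopes. Given $j$, the elements enter $S$ independently, and the expected size of $S$ is at least $2^nM^{-(m-1)}/2\ge M/2$. ∎

## 4 A Barrier for Every Modulus

Throughout this section $q\ge2$ is arbitrary and $p$ is its smallest prime factor.

### 4.1 The Construction

The upper bound is the polynomial of Razborov [Raz87] and Smolensky [Smo87], with its last factor truncated. We include it to fix the value that must be matched.

**Proposition 4.1.** *For every $n$ and $K$ there is a negation gadget modulo $q$ with $K$ copies and failure probability $\delta_p(K)$.*

*Proof.* Draw independent uniform functions $w_1,\dots,w_{a+1}:U\to\{0,\dots,p-1\}$, and put $L_j(S)=\sum_{y\in S}w_j(y)$. For $1\le c<p$, the number $L_j+c$ is the count of the formula
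$$\bigl(z_0\wedge F(y)\wedge[z<w_j(y)]\bigr)\vee\bigl(\neg z_0\wedge[y=0]\wedge[z<c]\bigr),$$
where $z$ is a $\lceil\log p\rceil$-bit integer. This formula has one copy of $F$. Conjunction over disjoint variables multiplies counts, so $K$ copies give
$$P=\frac qp\cdot\prod_{j=1}^a\prod_{c=1}^{p-1}(L_j+c)\cdot\prod_{c=1}^b(L_{a+1}+c).$$
Clearly $P(\emptyset)\not\equiv0\pmod q$. For non-empty $S$, the $L_j(S)$ are independent and uniform modulo $p$. The gadget fails exactly when the first $a$ of them are zero and the last one avoids $b$ given residues. ∎

### 4.2 The Lower Bound

**Theorem 4.2.** *For every $q$, $K$ and $\eta>0$ there is an $n_0$ with the following property. For $n\ge n_0$ there is a distribution $\mu$ on non-empty subsets of $U$ such that every integer polynomial $P$ of degree at most $K$ with $P(\emptyset)\not\equiv0\pmod q$ satisfies*
$$\Pr_{S\sim\mu}[P(S)\not\equiv0\pmod q]\ \ge\ \delta_p(K)-\eta .$$

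The proof has two parts. At most densities, the restriction of $P$ to $R$ has many disjoint leading monomials. Such a polynomial then obeys the Reed–Muller bound even on the Boolean cube. The second part is the following lemma, proved in Appendix A.

**Lemma 4.3.** *For every prime $p$, every $K$ and every $\eta>0$ there is an $M$ with the following property. Let $Q$ be a multilinear polynomial over $\mathbb F_p$ of degree $d$, where $1\le d\le K$. If $Q$ has $M$ pairwise disjoint monomials of degree $d$, then $Q$ is non-zero on at least a $\delta_p(K)-\eta$ fraction of the Boolean cube.*

*Proof of Theorem 4.2.* Choose $M$ so that $e^{-M/2}\le\eta/3$ and Lemma 4.3 holds with error $\eta/3$ for every prime factor of $q$. Put
$$H=(K+1)\log q,\qquad m=\lceil3MH/\eta\rceil,\qquad n_0=\lceil m\log M\rceil,\qquad \mu=\mu_{M,m}.$$

Given $P$, choose a prime power $\pi^e$ dividing $q$ such that $P(\emptyset)\not\equiv0\pmod{\pi^e}$. For each coefficient $c_T\not\equiv0\pmod{\pi^e}$, let $v(T)<e$ be the exponent of $\pi$ in $c_T$. Define the *level* of such a $T$ to be
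$$(K+1)\bigl(e-1-v(T)\bigr)+|T|.$$
The level determines both $v(T)$ and $|T|$. Let $\Phi(R)$ be the largest level of a set $T\subseteq R$. This is defined because $\emptyset$ has a level. The function $\Phi$ is non-decreasing, integer valued, and bounded by $H$.

Let $T\subseteq R$ attain $\Phi(R)$, and put $v=v(T)$ and $d=|T|$. Let $P|_R$ be $P$ with the variables outside $R$ set to zero. All its coefficients are divisible by $\pi^v$, and
$$Q=\pi^{-v}P|_R \bmod \pi$$
has degree exactly $d$. Its monomials of degree $d$ are the subsets of $R$ of level $\Phi(R)$. If $S\subseteq R$ and $Q(S)\ne0$, then $\pi^e$ does not divide $P(S)$, and so neither does $q$.

Assign each element of $R$ independently to one of $M$ parts, uniformly at random. Given $R$, each part is distributed as $R^-$. By Lemma 3.4 and a union bound, all the parts have the same value of $\Phi$ as $R$, except with probability $MH/m\le\eta/3$.

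Thus, with probability at least $1-\eta/3$ over $R$, either $Q$ is a non-zero constant or it has $M$ disjoint monomials of top degree. In both cases a uniform $S\subseteq R$ has $Q(S)\ne0$ with probability at least $\delta_\pi(K)-\eta/3$, and $\delta_\pi(K)\ge\delta_p(K)$. Replacing the outcome $S=\emptyset$ loses at most another $\eta/3$. ∎

### 4.3 The Number of Copies

**Corollary 4.4.** *Fix $q$, $C$ and $0<\epsilon\le1/2$, and let $n$ be sufficiently large. The least number $K$ of copies in a negation gadget that serves $C$ formulas with error $\epsilon$ satisfies*
$$(p-1)\log_p\frac{C}{2\epsilon}\ \le\ K\ \le\ (p-1)\Bigl\lceil\log_p\frac C\epsilon\Bigr\rceil .$$

*Proof.* The upper bound follows from Proposition 4.1 and a union bound. Each of the finitely many $K$ below the lower bound has $\delta_p(K)>2\epsilon/C$, by Claim 3.3. Theorem 4.2 with a small enough $\eta$ then contradicts Claim 3.2. ∎

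A probabilistic polynomial for a Boolean function has *error* $\epsilon$ if, on each input, it equals the function with probability at least $1-\epsilon$.

**Corollary 4.5.** *Fix a prime $p$ and a degree $K$, and let $\delta=\delta_p(K)$. The least error of a probabilistic polynomial of degree at most $K$ for $\mathrm{OR}_N$ over $\mathbb F_p$ tends to $\delta/(1+\delta)$ as $N\to\infty$. For all sufficiently large $N$, the least degree that achieves error $1/3$ is $\lceil p/2\rceil$.*

*Proof.* Let $1-P$ have error $\epsilon$, and set all but $2^{n_0}$ of the inputs to zero. With probability at least $1-\epsilon$ we have $P(\emptyset)=1$. Theorem 4.2 therefore gives $\epsilon\ge(1-\epsilon)(\delta-\eta)$.

Conversely, take the polynomial of Proposition 4.1 on $N$ inputs, scale it so that $P(\emptyset)=1$, and replace it by zero with probability $\delta/(1+\delta)$. Then $1-P$ has error $\delta/(1+\delta)$ on every input. This is at most $1/3$ exactly when $\delta\le1/2$, that is, when $K\ge p/2$. ∎

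### 4.4 Relation to Prior Work

The lower bound of about $2^{-K}$ is standard and holds over every field (see [BHMS18]). It already gives Theorem 4.2 for $q=2$. We know of no earlier result that determines the dependence on the characteristic.

Over the reals, lower bounds for OR were proved by Meka, Nguyen and Vu [MNV16] and by Harsha and Srinivasan [HS16], building on Razborov and Viola [RV13]. From these works we take the idea of trying many densities until many disjoint leading monomials appear. Their anti-concentration statements, and the recent optimal bound of Grebennikov [Gre26], concern characteristic zero.

Over $\mathbb F_p$, Gowers and Karam [GK22] prove that polynomials of high rank and degree below $p$ are equidistributed on the Boolean cube. Our extremal polynomials have low rank and arbitrary degree, so Lemma 4.3 needs a different argument.

## 5 Gadgets Built from Sieves

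In Toda's reduction $\log C$ is often comparable to $n$, and Theorem 4.2 does not apply. We now handle this range for the following class.

**Definition 5.1.** A gadget is *built from $r$ sieves with $K$ copies* if, for every outcome, its count has the form $\Gamma(L_1(S),\dots,L_r(S))$. Here $\Gamma$ is an integer polynomial of degree at most $K$, and $L_i(S)=\sum_{y\in S}w_i(y)$ for arbitrary integer weights $w_i(y)$.

The weights and $\Gamma$ may be drawn jointly. Any formula assembled by the operators $+$ and $\times$ of [FY25] from constants and $K$ sieved copies has this form, with $r\le K$. This includes sieves that use modular addition, and it includes the Valiant–Vazirani sweep.

**Theorem 5.2.** *Let $q$ be prime and $r\ge1$. Put $M=4r^2q^3$ and $m=\lfloor n/\log M\rfloor$, and assume that $m\ge1$. Let $P=\Gamma(L_1,\dots,L_r)$, where $\deg\Gamma\le K$ and $P(\emptyset)\not\equiv0\pmod q$. Then*
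$$\Pr_{S\sim\mu_{M,m}}[P(S)\not\equiv0\pmod q]\ \ge\ \tfrac1{16}\,4^{-K/m}\,\delta_q(K).$$

We remove a few elements from $R$, so that the remaining ones produce nearly uniform counts over a subspace. We then show that the removed elements carry only a small part of the degree.

*Proof.* We work over $\mathbb F_q$. Every function on $\mathbb F_q^r$ has degree at most $r(q-1)$, and the claimed bound decreases with $K$. We may therefore assume that $K\le r(q-1)$.

Put $v_y=(w_1(y),\dots,w_r(y))$ and $L(S)=\sum_{y\in S}v_y$. For $R\subseteq U$, let $V(R)$ be the span of $\{v_y:y\in R\}$. Let $D(R)$ be the degree of $\Gamma$ as a function on $V(R)$. Since $\Gamma(0)\ne0$, the function $D$ takes values in $[0,K]$. It is non-decreasing.

**Step 1 (a part that mixes).** Start with $R'=R$. Suppose that some linear functional is non-zero on $V(R')$, but is non-zero on $v_y$ for fewer than $rq^3$ elements $y\in R'$. Remove these elements and repeat, choosing the functional by a fixed rule. Each round lowers $\dim V(R')$, so at the end
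$$|R\setminus R'|\le r^2q^3=M/4 .$$

Let $W=V(R')$, and let $S'$ be a uniform subset of $R'$. Every non-trivial character $\chi$ of $W$ is non-trivial on $v_y$ for at least $rq^3$ elements $y\in R'$. Hence
$$|\mathbb E\,\chi(L(S'))|=\prod_{y\in R'}\frac{|1+\chi(v_y)|}2\le\cos(\pi/q)^{rq^3}\le e^{-4rq}\le\tfrac12q^{-r}.$$
By Fourier inversion, $L(S')$ takes each value in $W$ with probability at least $1/(2|W|)$.

**Step 2 (the remaining elements).** Let $d=D(R')$, and write $\Delta_uf(z)=f(z+u)-f(z)$. There are $u_1,\dots,u_d\in W$ such that $G=\Delta_{u_1}\cdots\Delta_{u_d}\Gamma$ has $G(0)\ne0$. Indeed, take a top monomial $c\prod z_i^{k_i}$ of the reduced polynomial of $\Gamma$ on $W$, and take $k_i$ differences in direction $i$. The result is $c\prod k_i!$, which is non-zero because every $k_i<q$.

On $V(R)$, the function $G$ has degree at most $D(R)-d$. Let $S''$ be a uniform subset of $R\setminus R'$. Then $G(L(S''))$ is a polynomial of at most this degree on a Boolean cube, and it is non-zero at $\emptyset$. It is therefore non-zero with probability at least $2^{-(D(R)-d)}$.

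The value $G(z)$ is a signed sum of values of $\Gamma$ on $z+W$. So whenever $G(z)\ne0$, the function $\Gamma$ is non-zero somewhere on $z+W$, and hence on at least a $\delta_q(K)$ fraction of it. A uniform $S\subseteq R$ is the union of independent $S'$ and $S''$. Step 1 now gives
$$\Pr[P(S)\ne0\mid R]\ \ge\ \tfrac12\,2^{-(D(R)-D(R'))}\,\delta_q(K).\tag{1}$$

**Step 3 (the loss in degree).** By Lemma 3.4 and Markov's inequality, $D(R)-D(R^-)\le2K/m$ with probability at least $1/2$. By Step 1, $R^-\subseteq R'$ with probability at least $3/4$. Consequently $D(R)-D(R')\le2K/m$ with probability at least $1/4$. By (1),
$$\Pr[P(S)\ne0]\ge\tfrac18\,4^{-K/m}\delta_q(K).$$
The right-hand side is at least $\frac18 4^{-rq}q^{-r}$, which is at least $2e^{-M/2}$. Replacing the outcome $S=\emptyset$ therefore loses at most half of it. ∎

**Corollary 5.3.** *Let $q$, $r$ and $m$ be as in Theorem 5.2. A negation gadget that is built from $r$ sieves with $K$ copies, and serves $C$ formulas with error $\epsilon\le1/2$, satisfies*
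$$K\ \ge\ \frac{\log(C/32\epsilon)}{\frac{\log q}{q-1}+\frac2m}.$$
*The right-hand side is $(1-o(1))(q-1)\log_q(C/32\epsilon)$ if $q$ is fixed and $r=2^{o(n)}$. The same holds if $q=o(n)$ and $r=n^{O(1)}$.*

*Proof.* Combine Theorem 5.2 with Claims 3.2 and 3.3(2). In both ranges, $1/m=O(\log(rq)/n)=o(\log q/q)$. ∎

The condition $q=o(n)$ is necessary up to a logarithmic factor. The sweep uses $O(n\log(C/\epsilon))$ copies for every modulus [TO92], so it improves on Fermat's theorem once $q$ is much larger than $n\log n$.

The character estimate in Step 1 is standard for subset sums, as in Alon, Linial and Meshulam [ALM91]. Setting aside linear forms of small support also appears in [BHMS18], for products of affine forms over the reals.

## 6 Gadgets That See the Formula

If a procedure may read $F$ and add arbitrary counted variables, it can hide further copies of $F$ in them. We therefore require that the weight of each tuple of solutions be efficiently computable.

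**Definition 6.1.** An *efficient gadget with $K$ copies* is a randomized polynomial-size circuit family. Given a circuit $F$ on $n$ inputs, it outputs circuits $W_j:U^j\to\mathbb Z_q$ for $0\le j\le K$. Its count is
$$P(S)=\sum_{j=0}^K\ \sum_{y^1,\dots,y^j\in S}W_j(y^1,\dots,y^j),$$
where $S$ is the solution set of $F$. The count must always be non-zero when $F$ is unsatisfiable. The gadget fails on a satisfiable $F$ if the count is non-zero.

Proposition 4.1 can be made efficient at an arbitrarily small additive loss, using the construction of [NRS95] in characteristic $p$. Take $w(y)=\mathrm{Tr}(\lambda\prod_i\alpha_i^{y_i})$, with $\lambda$ and the $\alpha_i$ uniform in $\mathbb F_{p^k}$. For non-empty $S$, the sum $\sum_{y\in S}\prod_i\alpha_i^{y_i}$ vanishes with probability at most $n/p^k$. Otherwise $L(S)$ is uniform.

**Theorem 6.2.** *Fix $q$ with smallest prime factor $p$, a number $K$, and a constant $\epsilon<\delta_p(K)$. If some efficient gadget with $K$ copies fails with probability at most $\epsilon$ on every satisfiable circuit, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

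*Proof.* Put $\gamma=(\delta_p(K)-\epsilon)/4$. Apply Theorem 4.2 with $\eta=\gamma$. This gives a set $I=\{0,1\}^{n_0}$ of constant size and a distribution $\mu$ on its non-empty subsets.

Fix a description length and a number of inputs. Let $\mathcal D_0$ be any distribution on the unsatisfiable circuits with these parameters, and $\mathcal D_1$ any distribution on the uniquely satisfiable ones. We first show that a polynomial-size circuit distinguishes them with advantage at least $\gamma/|I|$.

For $T\subseteq B\subseteq I$, consider the following experiment. Draw $F_i$ from $\mathcal D_1$ for $i\in B$ and from $\mathcal D_0$ for $i\notin B$, independently. Run the gadget on the circuit $F(i,y)=F_i(y)$. Evaluate the resulting $P$ on the set $\{(i,s_i):i\in T\}$, where $s_i$ is the solution of $F_i$. Let $A(T,B)$ be the probability that the result is non-zero.

When $B=T$ this set is the solution set of $F$. Hence $A(\emptyset,\emptyset)=1$, and $A(T,T)\le\epsilon$ for $T\neq\emptyset$. When $B=I$, every outcome makes the result a polynomial of degree at most $K$ in the indicator vector of $T$. Theorem 4.2 gives
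$$\mathbb E_{T\sim\mu}A(T,I)\ \ge\ A(\emptyset,I)\,(\delta_p(K)-\gamma).$$
If $|A(T,I)-A(T,T)|\le\gamma$ held for all $T$, we would get $\epsilon+\gamma\ge\delta_p(K)-2\gamma$, which is false. Adding the elements of $I\setminus T$ one at a time, we find $T\subseteq B$ and $i\notin B$ with
$$|A(T,B\cup\{i\})-A(T,B)|\ge\gamma/|I| .$$

By averaging, we can fix the coins and all the circuits other than $F_i$ while keeping this gap. We also hard-wire the solutions indexed by $T$. Since $i\notin T$, the experiment is now a polynomial-size circuit whose only input is $F_i$. It or its negation is the required distinguisher.

By the minimax theorem, some distribution on such circuits accepts every uniquely satisfiable input with probability at least $\gamma/|I|$ higher than every unsatisfiable input. By a Chernoff bound and a union bound, a threshold of polynomially many samples separates the two classes exactly. The Valiant–Vazirani theorem [VV86] then gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

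**Corollary 6.3.** *Let $\gamma>0$ be a constant. Suppose that a randomized polynomial-size procedure, given any satisfiable $F$, outputs a circuit $h$ such that $F\wedge h$ has an odd number of solutions with probability at least $1/2+\gamma$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* Apply Theorem 6.2 with $q=2$, $K=1$, $W_0=1$ and $W_1=h$. ∎

Dell, Kabanets, van Melkebeek and Watanabe [DKMW13] proved this for success probabilities above $2/3$. Ben Daniel [BD26] recently obtained the same collapse from any constant probability of leaving a *unique* solution. Both works run the procedure on a combination of several circuits, and we use the same device.

## 7 Sieves That Only Remove Solutions

The sieves of Proposition 4.1 attach weights to solutions. A *pruning sieve* is a random set $Z\subseteq U$, drawn without seeing $F$, and it fails on a non-empty $S$ if $q$ divides $|S\cap Z|$. For $q\ge4$, [FY25] shows that its failure probability is at least $(2q+2)/(q^2+5q+2)$. The true order is larger.

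**Theorem 7.1.** *Let $q\ge2$, put $\ell=\lceil\sqrt{2q}\,\rceil$, and assume that $2^n\ge q+\ell$. The optimal failure probability $\epsilon$ of a pruning sieve modulo $q$ satisfies*
$$\frac1{\sqrt{2q}+2}\ \le\ \epsilon\ \le\ \frac1{\sqrt{2q}}+\frac1q .$$

*Proof.* For the lower bound, order $U$. Let $J$ be the number of removed elements before the $q$-th kept element, with $J=\infty$ if there is no such element. If $J=j\le\ell$, the sieve fails on the first $q+j$ elements. Hence $\Pr[J=j]\le\epsilon$, and
$$\mathbb E\min(J,\ell)=\sum_{j=1}^\ell\Pr[J\ge j]\ \ge\ \ell-\epsilon\,\ell(\ell+1)/2 .$$
On the other hand, at least $\min(J,\ell)$ of the first $q+\ell$ elements are removed. Each is removed with probability at most $\epsilon$, since removing it is a failure on a singleton. The expectation is therefore at most $(q+\ell)\epsilon$. Rearranging gives $1/\epsilon\le q/\ell+(\ell+3)/2\le\sqrt{2q}+2$.

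For the upper bound, put $\theta=\sqrt{2/q}$. Draw $\tau$ uniformly from $[0,\theta]$, and remove every element independently with probability $\tau$. If $s=|S|<q$, failure requires removing all of $S$, which has probability at most $\mathbb E\tau=1/\sqrt{2q}$.

If $s\ge q$, let $X$ be the number of removed elements of $S$. Then
$$\Pr[X=j]=\frac1\theta\int_0^\theta\binom sj\tau^j(1-\tau)^{s-j}\,d\tau=\frac{\Pr[\mathrm{Bin}(s+1,\theta)>j]}{\theta(s+1)} .$$
This is non-increasing in $j$ and at most $1/\sqrt{2q}$. Failure means that $X$ lies in one residue class modulo $q$. The first member of that class contributes at most $1/\sqrt{2q}$. Every later member has probability at most the average over the $q$ values preceding it, so together they contribute at most $1/q$. ∎

## 8 Conclusion

We asked whether the factor $q-1$ in Toda's reduction belongs to one construction or to the modulus itself. In the ranges that we treat, it belongs to the modulus. For a fixed number of copies and sufficiently many variables, no gadget improves on the limit $\delta_p(K)$, and a composite modulus is exactly as good as its smallest prime factor. For gadgets built from polynomially many sieves, the cost $(q-1)/\ln q$ computed in [FY25] is asymptotically optimal for all primes $q=o(n)$.

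Two questions remain. We have not proved the bound for unrestricted gadgets when $K$ is comparable to $n$, which would require a much stronger form of Lemma 4.3. Our bounds also concern a single elimination step, and do not cover reductions that combine copies belonging to different outer assignments.

## Appendix A: Polynomials with Many Disjoint Monomials

We prove Lemma 4.3. We bound the number of non-zeros by a rank, reduce the top-degree part to a product of elementary symmetric polynomials, and estimate the rank of each factor. All coefficients are in $\mathbb F_p$.

### A.1 Passing to Leading Terms

For a multilinear polynomial $T$ in $B$ variables, let $\rho(T)$ be $2^{-B}$ times the rank of multiplication by $T$ on $\mathbb F_p[x_1,\dots,x_B]/(x_1^2,\dots,x_B^2)$. Rank is multiplicative under tensor products. Hence unused variables do not affect $\rho$, and $\rho(TT')=\rho(T)\rho(T')$ when $T$ and $T'$ have disjoint variables.

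The next lemma is the standard leading-term argument.

**Lemma A.1.**

1. *If $T$ is the top-degree part of $Q$, then $Q$ is non-zero on at least a $\rho(T)$ fraction of the Boolean cube.*
2. *Fix a set $V$ of variables. Keeping only the monomials of $T$ of largest degree in $V$ does not increase $\rho$. The same holds for the monomials of smallest degree in $V$.*

*Proof.* Suppose that the rows and columns of a matrix have weights, and that in every non-zero entry the row weight minus the column weight is at most $c$. Keeping only the entries with difference exactly $c$ does not increase the rank. To see this, take a non-zero $k\times k$ minor of the new matrix. Its row weights exceed its column weights by a total of $kc$. In the same minor of the original matrix, every non-zero term of the determinant has $k$ differences that are at most $c$ and sum to $kc$. They all equal $c$, so the two minors agree.

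For (1), consider multiplication by $Q$ on the functions on the Boolean cube. Its rank is the number of non-zeros of $Q$. Write its matrix in the monomial basis, weight each monomial by its degree, and take $c=\deg Q$. The entries that remain are those of multiplication by $T$ modulo the squares.

For (2), weight each monomial by its degree in $V$, or by the negative of that degree. ∎

In particular, setting variables to zero does not increase $\rho$, provided that the result is non-zero.

### A.2 Elementary Symmetric Polynomials

We use the following theorem of Wilson [Wil90]. Put $m_i=\binom Bi-\binom B{i-1}$. For $t\le\min(u,B-u)$, the inclusion matrix of the $t$-subsets against the $u$-subsets of a $B$-set has rank $\sum_i m_i$ over $\mathbb F_p$, where the sum is over $0\le i\le t$ with $p\nmid\binom{u-i}{t-i}$.

Write $e_k$ for the elementary symmetric polynomial of degree $k$.

**Lemma A.2.** *Fix $p$, $k$ and $h\ge1$. If $z_1,\dots,z_\ell$ are disjoint monomials of degree $h$, then $\rho(e_k(z_1,\dots,z_\ell))\ge\delta_p(k)-o(1)$ as $\ell\to\infty$.*

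*Proof.* First consider $e_k(x_1,\dots,x_B)$. Multiplication by it is the direct sum, over $t$, of the inclusion matrices of $t$-sets against $(t+k)$-sets. By complementation, the indices $t$ and $B-k-t$ give the same rank. Wilson's theorem shows that the total rank is at least
$$2\sum_{i\le B/2}m_i\cdot\#\Bigl\{v\ge0:\ v<\tfrac{B-k}2-i,\ \ p\nmid\tbinom{v+k}k\Bigr\}.$$

By Kummer's theorem, $p\nmid\binom{v+k}k$ exactly when adding $v$ and $k$ in base $p$ produces no carry. This condition is periodic in $v$. Its density is $\gamma=\prod_j(1-k_j/p)$, where the $k_j$ are the digits of $k$, and $\gamma\ge\delta_p(k)$ by Claim 3.3. The count in the display is therefore at least $\gamma(B-2i+1)/2-O_{p,k}(1)$. Summation by parts and telescoping give
$$\sum_{i\le B/2}m_i(B-2i+1)=2^B,\qquad\sum_{i\le B/2}m_i=\binom B{\lfloor B/2\rfloor}=o(2^B).$$
Hence $\rho(e_k(x_1,\dots,x_B))\ge\gamma-o(1)$ as $B\to\infty$.

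For general $h$, call an index $g$ *active* in a basis monomial if the monomial contains all or none of the variables of $z_g$. Multiplication by $z_g$ annihilates the monomials in which $g$ is inactive. Fixing the inactive indices and their contents therefore gives an invariant subspace. On it, our polynomial acts as $e_k$ in $B$ variables, where $B$ is the number of active indices. It follows that
$$\rho(e_k(z_1,\dots,z_\ell))=\mathbb E\,\rho(e_k(x_1,\dots,x_B)),\qquad B\sim\mathrm{Bin}(\ell,2^{1-h}).$$
Since $B\to\infty$ in probability, the lemma follows. ∎

### A.3 Proof of Lemma 4.3

Let $T$ be the top-degree part of $Q$, and let $\ell$ be large in terms of $p$, $K$ and $\eta$. Each step below changes $T$ without increasing $\rho$, by Lemma A.1(2).

**Step 1 (making the coefficients uniform).** Write the $M$ disjoint monomials as $x_{g,1}\cdots x_{g,d}$ for $g\in[M]$, and call the variables with first index $g$ a *group*. Set all other variables to zero.

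A monomial of degree $d$ meets some groups $g_1<\dots<g_j$. Its *word* is $(A_1,\dots,A_j)$, where the *letter* $A_i\subseteq[d]$ is the non-empty set of positions that it uses in group $g_i$. For each $j\le d$, colour every $j$-set of groups by the list of its coefficients, one for each word of length $j$. The number of colours depends only on $p$ and $d$.

If $M$ is large enough, Ramsey's theorem, applied for $j=1,\dots,d$ in turn, gives $d\ell$ groups on which the coefficient of a monomial depends only on its word. Set the other groups to zero. The one-letter word $([d])$ has a non-zero coefficient, so $T$ is still non-zero.

**Step 2 (choosing a word).** Among the words with non-zero coefficient, choose $\omega=(A_1,\dots,A_j)$ to maximize $(a_1,\dots,a_d)$ lexicographically, where $a_h$ is the number of letters of size $h$.

Take consecutive intervals $I_1<\dots<I_j$ of $\ell$ groups each. In the groups of $I_i$ keep only the positions in $A_i$, and set all other variables to zero. Call $|A_i|$ the *width* of $I_i$. For $g\in I_i$, put $z_g=\prod_{s\in A_i}x_{g,s}$.

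A *transversal* is a monomial $z_{g_1}\cdots z_{g_j}$ with $g_i\in I_i$. Its word is $\omega$, so it occurs in $T$.

**Step 3 (removing partly used groups).** For $h=1,\dots,d$ in turn, keep only the monomials of largest degree in the variables of the intervals of width $h$. We claim that after round $h$:

- all transversals remain;
- for each $h'\le h$, every remaining monomial has exactly $a_{h'}$ letters of size $h'$, and these are precisely its letters in the intervals of width $h'$.

Assume the claim for $h-1$, and consider a remaining monomial. All its letters of size less than $h$ lie in narrower intervals, so its letters in the intervals of width $h$ have size exactly $h$. Its word has a non-zero coefficient and agrees with $\omega$ in $a_1,\dots,a_{h-1}$. By the choice of $\omega$, it has at most $a_h$ letters of size $h$.

Its degree in the intervals of width $h$ is therefore at most $ha_h$. The transversals attain this value. Any monomial that attains it has $a_h$ letters in these intervals and no other letter of size $h$. This proves the claim.

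**Step 4 (the rank).** After round $d$, every remaining monomial is a product of some of the $z_g$. Let $k_i$ be the number of its factors from $I_i$. Both its coefficient and its survival in Step 3 depend only on $(k_1,\dots,k_j)$. Thus $T$ is a non-zero linear combination of the products
$$\prod_{i=1}^je_{k_i}(z_g:g\in I_i),\qquad\text{where }\sum_ik_i\le d .$$
Keep the monomials of largest degree in $I_1$, then in $I_2$, and so on. This leaves a non-zero multiple of a single such product. Its factors have disjoint variables, so by Lemma A.2 and Claim 3.3 its value of $\rho$ is at least
$$\prod_{i=1}^j\bigl(\delta_p(k_i)-o(1)\bigr)\ \ge\ \delta_p(K)-o(1)$$
as $\ell\to\infty$.

For given $K$ there are finitely many choices of $d$, the widths and the $k_i$, so one value of $\ell$ makes the error at most $\eta$ in all cases. Lemma A.1(1) completes the proof. ∎
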